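# The Exact Persistency Radius of $\ell_1$-$\ell_q$ Regularized Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how large an $\ell_1$-$\ell_q$ ball ($1\le q\le\infty$) can be if least squares over the ball is to remain persistent under a random design with Bernstein moments. Liu and Zhang (2008) state that a radius $o((n/\log n)^{1/4})$ suffices for up to $\exp(n^\xi)$ variables, $\xi<1$. We give necessary and sufficient conditions, logarithms included. With $p\ge n$ groups of size at most $n$, least squares is persistent if and only if the radius is $o\big(\sqrt{n/\log p}\,/\log(n/\log p)\big)$, and the best estimator gains exactly a factor $\sqrt{\log(n/\log p)}$. Their statement therefore holds for $\xi<1/2$ and fails, for every estimator of the coefficients, when $\xi\ge1/2$. For large groups we also determine the effect of $q$. The number of groups then costs least squares nothing while it is logarithmic, but costs a full factor $\log p$ once $p\ge\exp(C(\log\log n)^2)$. This last lower bound uses a design built from Reed–Muller codes.

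**Keywords:** $\ell_1$-$\ell_q$ regularization, persistency, lower bounds, group Lasso, iCAP, simultaneous Lasso

## 1 Introduction

We observe $n$ independent copies of $(Y,X)\sim F$, where the $m=pd$ coordinates of $X$ form $p$ groups of size $d$. No linear model is assumed. A vector $\beta\in\mathbb R^m$ has risk $R_F(\beta)=\mathbb E(Y-\langle\beta,X\rangle)^2$. With $1/q+1/q'=1$, put
$$\|\beta\|=\sum_{j=1}^p d^{1/q'}\|\beta_j\|_{\ell_q},\qquad \mathcal B_n=\{\beta:\|\beta\|\le L_n\}.$$
The constrained $\ell_1$-$\ell_q$ estimator $\hat\beta$ minimizes the empirical risk over $\mathcal B_n$. It is the Lasso for $q=1$, the group Lasso for $q=2$, and iCAP for $q=\infty$. We ask for which radii $L_n$ its risk approaches the smallest risk in $\mathcal B_n$.

Greenshtein and Ritov (2004) named this property persistence. They proved it for the Lasso with polynomially many variables when $L_n=o((n/\log n)^{1/4})$. Liu and Zhang (2008, Section 5) state the same radius for all $q$ and $m\le\exp(n^\xi)$ under a Bernstein moment condition. For the Lasso, Bartlett, Mendelson and Neeman (2012) raised the radius to $\sqrt n$ divided by powers of $\log n$ and $\log m$. For bounded data, the condition $L_n^2\log m\log^3n=o(n)$ follows from Srebro, Sridharan and Tewari (2010). Foygel and Srebro (2011) proved lower bounds for the associated rates, up to logarithmic factors.

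Some of these logarithms are understood in related problems. For Euclidean balls and bounded covariates, Shamir (2015) proved a lower bound for all estimators in the ball. Vaškevičius and Zhivotovskiy (2023) showed by coupon collecting that some least squares solution loses a further logarithm. Błasiok et al. (2019) proved a lower bound with a product of two logarithms for subsampled Hadamard matrices. Burstein, Iosevich and Krause (2026a, 2026b) recently sharpened the upper bounds for sampled orthonormal systems by a multilevel descent and compression argument. The first step of our Lemma 1 is a version of their method, and we claim no novelty for it.

To our knowledge, the exact persistency radius under the Bernstein condition has remained open, even for the Lasso. We determine it for the best estimator, for all $p,d,q$. For least squares we determine it outside a narrow range of very small $p$. The main contributions are the lower bounds, which hold for every choice of empirical minimizer.

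Section 2 gives the setting and a summary. Section 3 treats arbitrary estimators. Sections 4 and 5 prove the upper and lower bounds for least squares. Section 6 draws the consequences for Liu and Zhang's theorem and for the simultaneous Lasso.

## 2 Constrained $\ell_1$-$\ell_q$ Regression

All of $p,d,q$ and $L=L_n$ may depend on $n$. We write $P$ and $P_n$ for population and sample averages, and $c,C$ for positive absolute constants.

**Assumption 1.** The class $\mathcal F^n$ consists of all laws under which each coordinate $Z$ of $(Y,X)$ satisfies $\mathbb E\exp(Z^2/4)\le2$.

**Remark 1.** Liu and Zhang assume $\mathbb E|ZZ'-\mathbb EZZ'|^k\le k!M^{k-2}s/2$ for all $k\ge2$ and all coordinates $Z,Z'$. Assumption 1 implies this, because $\mathbb E\exp(|ZZ'|/4)\le2$. Conversely, their condition with $Z=Z'$, together with bounded second moments, gives Assumption 1 after a constant rescaling. Our examples can be centered by multiplying $(Y,X)$ by an independent random sign.

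**Definition 1.** (Persistency) Let $\mathcal E_F(\beta)=R_F(\beta)-\min_{\mathcal B_n}R_F$. An estimator $\tilde\beta$ is persistent if $\mathcal E_{F_n}(\tilde\beta)\to0$ in probability for every sequence $F_n\in\mathcal F^n$.

The results involve four quantities:
$$h=\min\{q',\log(ed)\},\quad H=h+\log p,\quad \Lambda=\log\frac nH,\quad \Omega=\min\{\Lambda,\log(em)\}.$$
Throughout, $m\ge2$, $H=o(n)$, and $n$ is large. In the following table, $C_0$ is an absolute constant.

| Estimator | Range | Persistent if and only if | |
|---|---|---|---|
| Best estimator | all $p,d,q$ | $L^2H\Lambda=o(n)$ | (R1) |
| Least squares | $\log p\ge C_0(\log\Omega)^2$ | $L^2H\Lambda\Omega=o(n)$ | (R2) |
| Least squares | $p\le\Omega$ | $L^2h\Lambda\Omega=o(n)$ | (R3) |

**Remark 2.** The factor $H$ measures the complexity of the ball. The factor $\Lambda$ appears because a covariate can be as large as $\sqrt\Lambda$ on a rare event. The factor $\Omega$ is the price of empirical risk minimization. If $d\le n\le p$, then (R2) applies, $H\asymp\log p$, and $\Omega=\Lambda$.

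We need two tools. The first is a smooth norm. For $r\ge2$ and a positive probability vector $\mu$, let $|x|_{\mu,r}=(\sum_a\mu_a|x_a|^r)^{1/r}$. The function $\Psi=\frac12|\cdot|_{\mu,r}^2$ satisfies the standard inequality (see Dümbgen et al., 2010)
$$\Psi(u+v)\le\Psi(u)+\langle\nabla\Psi(u),v\rangle+\tfrac r2|v|_{\mu,r}^2.\tag{1}$$
We write $|x|$ when $\mu$ is uniform and $r=2H$. We have $\|\beta\|_{\ell_1}\le\|\beta\|$, and the norm dual to $\|\cdot\|$ satisfies
$$\|x\|_*=\max_j d^{-1/q'}\|x_j\|_{\ell_{q'}}\le2|x|.\tag{2}$$
Indeed, if $h=q'$, then $\|x\|_*\le p^{1/r}|x|$. Otherwise $r=2\log(em)$ and $\|x\|_*\le m^{1/r}|x|$.

The second tool is truncation. Let $\tau^2=8\Lambda$, $X_a'=X_a1\{|X_a|\le\tau\}$ and $X''=X-X'$.

**Proposition 1.** There is a random variable $D\ge0$ with $\mathbb ED^2\le CH/n$ such that, for all $\beta$,
$$P\langle\beta,X''\rangle^2\le16\|\beta\|^2H/n,\qquad P_n\langle\beta,X''\rangle^2\le\|\beta\|^2D^2.$$

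**Proof:** Assumption 1 gives
$$\mathbb E\exp((X_a'')^2/8)\le1+2e^{-\tau^2/8}=1+2H/n.$$
Hence $P(X_a'')^2\le16H/n$, and Minkowski's inequality gives the first bound.

Put $V_a^2=P_n(X_a'')^2$. Then $\mathbb E\exp(nV_a^2/8)\le e^{2H}$. Since $x^H\le(H/e)^He^x$, we get $\mathbb EV_a^{2H}\le(8eH/n)^H$, and so $\mathbb E|V|^2\le8eH/n$. By Minkowski's inequality and (2), we may take $D=2|V|$. $\Box$

## 3 Persistency of Arbitrary Estimators

**Theorem 1.** Let $a_n=L^2H\Lambda/n$.

(i) If $a_n\to0$, some estimator $\tilde\beta\in\mathcal B_n$ satisfies $\mathbb E\,\mathcal E_F(\tilde\beta)\le C\sqrt{a_n}$ for all $F\in\mathcal F^n$.

(ii) For every estimator $\tilde\beta\in\mathbb R^m$, there is $F\in\mathcal F^n$ such that $\mathcal E_F(\tilde\beta)\ge c\min\{1,a_n\}$ with probability at least $1/7$.

**Remark 3.** This proves (R1). Part (i) is the mirror descent argument of Srebro et al. (2010), applied after truncation. In part (ii), the linear model is correct and noiseless.

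**Proof:** (i) By (1) and (2), the convex conjugate $\Psi^*$ of $\frac12|\cdot|^2$ is $1/r$-strongly convex for the norm dual to $|\cdot|$, and $0\le\Psi^*\le2L^2$ on $\mathcal B_n$. Let $l_t(\beta)=(Y_t-\langle\beta,X_t'\rangle)^2$ be the loss on observation $t$, and define
$$\beta^t=\arg\min_{\beta\in\mathcal B_n}\Big\{\gamma\sum_{i<t}\langle g_i,\beta\rangle+\Psi^*(\beta)\Big\},\qquad g_t=\nabla l_t(\beta^t).$$
The regret bound for this rule (Shalev-Shwartz, 2012, Theorem 2.11) gives, for every $\beta\in\mathcal B_n$,
$$\sum_t\big(l_t(\beta^t)-l_t(\beta)\big)\le\frac{2L^2}\gamma+\gamma r\sum_t|g_t|^2.$$
Here $|g_t|^2\le4\tau^2l_t(\beta^t)$. Choose $4\gamma r\tau^2=\sqrt{a_n}$, and let $\tilde\beta$ be the average iterate. If $R'$ is the risk with $X'$ in place of $X$, taking expectations gives
$$(1-\sqrt{a_n})\,\mathbb ER'(\tilde\beta)\le\min_{\mathcal B_n}R'+C\sqrt{a_n}.$$
The minimum is at most $PY^2\le4$. Proposition 1 gives $|\sqrt{R'}-\sqrt{R_F}|\le4\sqrt{a_n}$ on $\mathcal B_n$, and (i) follows.

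(ii) In each group choose $M_0=\min\{d,\lceil e^h\rceil\}$ disjoint blocks of size $\lfloor d/M_0\rfloor$. There are $M=pM_0$ blocks, and $\log M\ge\max\{\log2,H-1\}\ge H/3$. Spreading a unit coefficient evenly over one block gives a vector of norm at most $(2M_0)^{1/q'}\le4e<11$. Put
$$L_0=L/11,\qquad\pi=H/(6n),\qquad y^2=\min\{1,\pi\Lambda L_0^2\}.$$
All covariates in block $b$ equal one variable $V_b$, and the remaining covariates vanish. For $J\in\{1,\dots,M\}$, define $F_J$ as follows.

- With probability $1/2$, $Y=y$ and every $V_b=y/L_0$.
- With probability $\pi$ (a rare observation), $Y=V_J=0$ and the other $V_b$ are independent and uniform on $\{0,\sqrt\Lambda\}$.
- Otherwise all variables vanish.

Since $y/L_0\le1$ and $e^{1/4}+\pi e^{\Lambda/4}\le2$, we have $F_J\in\mathcal F^n$. Spreading $L_0$ over block $J$ gives risk zero in $\mathcal B_n$.

Let $\theta_b$ be the sum of $\beta$ over block $b$, and let $\sigma=\sum_b\theta_b$. Then
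$$R_{F_J}(\beta)=\frac{y^2}2\Big(1-\frac\sigma{L_0}\Big)^2+\frac{\pi\Lambda}4\Big\{(\sigma-\theta_J)^2+\sum_{b\ne J}\theta_b^2\Big\}.$$
If this is below $y^2/64$, then $\sigma>L_0/2$, $\theta_J>L_0/4$, and $|\theta_b|<L_0/4$ for $b\ne J$. Thus a given $\beta$ has risk below $y^2/64$ for at most one $J$.

Draw $J$ uniformly and tell the estimator which observations are rare. Their number $k$ has mean $H/6$, so $2^k\le M-1$ with probability at least $1/2$. Given such a $k$, some $V_b$ with $b\ne J$ vanishes on all rare observations with probability at least $1-1/e$. The posterior of $J$ is uniform on the blocks that vanish on all rare observations. The estimator therefore fails with probability at least $(1-1/e)/4>1/7$, averaged over $J$. $\Box$

## 4 Upper Bounds for Least Squares

We first compare population and sample second moments for bounded covariates.

**Lemma 1.** Let $X\in[-1,1]^m$, $r\ge2$ and $0<\delta<1$. Let $U$ be the union of the dual unit balls of $J$ norms $|\cdot|_{\mu,r}$. With probability at least $1-\delta$, every $f=\langle\beta,X\rangle$ with $\beta\in U$ satisfies
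$$Pf^2\le CP_nf^2+\frac{C_\delta}n\Big\{r\log\big(e+\min\{m,n/r\}\big)+\log J\Big\}.$$

**Proof:** Put $\delta'=\delta/5$.

*Step 1: compression.* Add an independent second sample, with averages $P_n'$. Pair the two samples and condition on the unordered pairs. Label the resulting points $x_1,\dots,x_{2n}$. Suppose $N\ge1$ of them are nonzero, the case $N=0$ being trivial.

Fix $\beta\in U$ and a norm whose dual ball contains it. Start at $u=0$ and run stages $k=1,2,\dots$ with $t_k=2^{-k}$. In stage $k$, as long as some index and sign satisfy
$$\pm\langle\beta-\nabla\Psi(u),x_i\rangle>t_k,$$
replace $u$ by $u\pm(t_k/r)x_i$. The potential $\frac12-\langle\beta,u\rangle+\Psi(u)$ is nonnegative and starts at $\frac12$. By (1), each update lowers it by at least $t_k^2/(2r)$. If stage $k$ makes $n_k$ updates, then
$$\sum_kt_k^2n_k\le r.\tag{3}$$

At the end of stage $k$, put $A_k=\{i:|\langle\nabla\Psi(u),x_i\rangle|\ge2t_k\}$. This set contains $\{i:|f(x_i)|\ge3t_k\}$ and is contained in $\{i:|f(x_i)|\ge t_k\}$. Since $|f|\le1$,
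$$\tfrac1{36}f(x_i)^2\le\sum_kt_k^21\{i\in A_k\}\le\tfrac43f(x_i)^2.\tag{4}$$

The set $A_k$ is determined by a record consisting of the norm, the index $k$, and the number of times each of the $2N$ signed points was used in each stage up to $k$. Put a probability distribution on all possible records. The norm has weight $1/J$, the index has weight $2^{-k}$, and each count $j\ge0$ has weight $(1-\rho)\rho^j$, where $\rho=r/(N+r)$. Our record has weight $e^{-z}$ with
$$z\le\log J+3rk+\log(1+N/r)\sum_{l\le k}n_l.$$

Suppose a fixed set has $a$ points in the first sample and $a'$ in the second. Because $(e^{1/2}+e^{-3/2})/2<1$, the random order within pairs gives $\mathbb Ee^{(a'-3a)/2}\le1$. So, with probability at least $1-\delta'$, the set of every record satisfies
$$a'\le3a+2z+2\log(1/\delta').$$
Apply this to $A_k$, multiply by $t_k^2$, and sum over $k$. By (3) and (4), simultaneously for all $\beta\in U$,
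$$P_n'f^2\le144P_nf^2+\eta(N),\qquad\eta(N)=\frac Cn\Big\{r\log(e+N/r)+\log\frac J{\delta'}\Big\}.$$

*Step 2: removing the second sample.* With probability at least $1-\delta'$,
$$N\le N_0:=\min\{2n,\ 2nP(X\ne0)/\delta'\}.$$
We may assume $\eta(N_0)\ge4/n$. If $Pf^2\ge8/n$, Chebyshev's inequality gives $P_n'f^2\ge Pf^2/2$ with probability at least $1/2$. Conditioning on the first sample, we conclude that
$$Pf^2\le288P_nf^2+2\eta(N_0)\quad\text{for all }\beta\in U\tag{5}$$
fails with probability at most $4\delta'$.

*Step 3: using the dimension.* Let $W=(PXX^T)^{-1/2}X$, using the pseudoinverse, and let $G=\{\|W\|_{\ell_2}^2>\delta'n/(4m)\}$. Since $P\|W\|_{\ell_2}^2\le m$, inequality (5) applies to $X1_G$ with $N_0\le\min\{2n,8m^2/\delta'^2\}$. On the complement,
$$\mathbb E\big\|(P_n-P)WW^T1_{G^c}\big\|_F^2\le n^{-1}P\|W\|_{\ell_2}^41_{G^c}\le\delta'/4.$$
With probability at least $1-\delta'$, it follows that $Pf^21_{G^c}\le P_nf^21_{G^c}+\frac12Pf^2$ for all $\beta$. Adding the bounds on $G$ and $G^c$ proves the lemma. $\Box$

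**Theorem 2.** Let $\Gamma=h$ if $p\le\Omega$, and $\Gamma=H$ otherwise. Uniformly over $\mathcal F^n$ and over all empirical minimizers,
$$\mathcal E_F(\hat\beta)=O_P\left(L\sqrt{\frac{H\Lambda}n}+\frac{L^2\Gamma\Lambda\Omega}n\right).$$

**Remark 4.** If $p\le\Omega$, then $H\le h+\log\Omega\le h\Omega$. The theorem therefore proves sufficiency in (R2) and (R3). Its proof also applies to any closed convex subset of $\mathcal B_n$ that contains zero. In particular, groups of unequal sizes are covered by the $\ell_1$ case, with $H=\log(em)$.

**Proof:** We claim that, with probability at least $1-\delta$,
$$P\langle\beta,X\rangle^2\le CP_n\langle\beta,X\rangle^2+C_\delta\|\beta\|^2\,\Gamma\Lambda\Omega/n\quad\text{for all }\beta.\tag{6}$$
For $\Gamma=H$, apply Lemma 1 to $X'/\tau$ with the single norm $|\cdot|$. Then use (2), homogeneity and Proposition 1.

Now let $p\le\Omega$. Then $\log p\le p-\log p\le\log(ed)$. If $h=\log(ed)$, we have $H\le2h$ and are done. If $h=q'$, take $r=2q'$. For positive integers $k_1,\dots,k_p$ with sum $2p$, let $\mu$ give weight $k_j/(2pd)$ to each coordinate of group $j$. There are $J\le4^p$ such choices. When $\|\beta\|\le1$, we can choose $k_j\ge p\,d^{1/q'}\|\beta_j\|_{\ell_q}$ for all $j$. Hölder's and Jensen's inequalities then give $\langle\beta,x\rangle\le2|x|_{\mu,r}$. Since $n/r\le\Omega e^\Lambda$, the braces in Lemma 1 are at most $Ch\Omega$. Together with Proposition 1, this proves (6).

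Let $\beta_*$ minimize $R_F$ over $\mathcal B_n$, and put $\zeta=Y-\langle\beta_*,X\rangle$. Then $P\zeta^2\le PY^2\le4$. By (2) and Proposition 1,
$$\Xi:=\|(P_n-P)\zeta X\|_*\le2|(P_n-P)\zeta X'|+D\sqrt{P_n\zeta^2}+4\sqrt{HP\zeta^2/n}.\tag{7}$$
Applying (1) successively to the centered summands gives
$$\mathbb E|(P_n-P)\zeta X'|^2\le8H\tau^2P\zeta^2/n.\tag{8}$$
Hence $\Xi=O_P(\sqrt{H\Lambda/n})$.

Put $g=\langle\hat\beta-\beta_*,X\rangle$. The optimality of $\hat\beta$ gives $P_ng^2\le2P_n\zeta g$, and the optimality of $\beta_*$ gives $P\zeta g\le0$. By (6), with $C\ge1$,
$$\mathcal E_F(\hat\beta)=Pg^2-2P\zeta g\le C(P_ng^2-2P\zeta g)+4C_\delta L^2\Gamma\Lambda\Omega/n.$$
The term in parentheses is at most $2(P_n-P)\zeta g\le4L\Xi$. $\Box$

## 5 Lower Bounds for Least Squares

**Theorem 3.** Let $\Gamma=H$ if $\log p\ge C_0(\log\Omega)^2$, and $\Gamma=h$ otherwise. For every $L>0$ there is $F\in\mathcal F^n$ such that, with probability at least $1/25$, every empirical minimizer satisfies
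$$\mathcal E_F(\hat\beta)\ge cL^2\Gamma\Lambda\Omega/n.$$

**Remark 5.** This proves necessity in (R2) and (R3). No rule for breaking ties, such as choosing the solution of smallest norm, avoids the bound.

### 5.1 Forcing the Estimator to Overfit

**Definition 2.** A pair of integers $1\le s\le N$ is attainable if there is a matrix $\Phi\in[-1,1]^{N\times m}$ with the following property. For every $A\subset\{1,\dots,N\}$ with $|A|\le s$, some $\beta$ with $\|\beta\|\le13$ satisfies $\Phi\beta=1_A$.

**Lemma 2.** Suppose $(s,N)$ is attainable, $s\le H$, and $N/s\le e^{\Lambda/2}$. Then there is $F\in\mathcal F^n$ such that, with probability at least $1/25$, every empirical minimizer has excess risk at least $cL^2\Lambda s\log(2N/s)/n$.

**Proof:** Define $w$ by $N(1-w)^n=s/2$. Then
$$\frac{\log(2N/s)}{2n}\le w\le\frac{\log(2N/s)}n,\qquad Nw\le\Lambda e^{-\Lambda/2}.$$
Let $\Phi_y$ be row $y$ of $\Phi$. Take $\eta>0$ small in terms of $n,N,L$, with $\eta N\le1$ and $\eta NL\le1$. Define $F$ as follows.

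- For each $y$, with probability $w$, $(Y,X)=(0,\sqrt\Lambda\,\Phi_y)$.
- With probability $1/2$, $(Y,X)=(1,\eta\sum_y\Phi_y)$.
- Otherwise $(Y,X)=0$.

This law belongs to $\mathcal F^n$, since $e^{1/4}+\Lambda e^{-\Lambda/4}\le2$ for large $n$.

Let $M$ be the number of indices $y$ that the sample misses. Its mean is $s/2$. Its variance is at most its mean, because misses are negatively correlated. The Paley–Zygmund inequality gives $\mathbb P(M\ge s/4)\ge1/12$, and Markov's inequality gives $\mathbb P(M>12s)\le1/24$. So with probability at least $1/25$ we have $s/4\le M\le12s$, and the response $1$ is observed $n_0\ge1$ times. We work on this event.

Write $g=\Phi\beta$ and $\sigma(g)=\sum_yg_y$. On $\mathcal B_n$ we have $|\sigma(g)|\le NL$. If index $y$ is observed $n_y$ times, the residual sum of squares is
$$n_0(1-\eta\sigma(g))^2+\Lambda\sum_yn_yg_y^2.$$
Let $A$ consist of $\min\{M,s\}$ missed indices. The vector $g=(L/13)1_A$ is feasible, and its second term is zero. Comparison with this vector shows that $\hat g=\Phi\hat\beta$ satisfies
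$$\sigma(\hat g)\ge\frac{Ls}{52},\qquad\Lambda\sum_{y:n_y>0}\hat g_y^2\le2n\eta NL.$$
For small $\eta$, the missed indices therefore contribute at least $Ls/104$ to $\sigma(\hat g)$. There are at most $12s$ of them, so $\sum_y\hat g_y^2\ge cL^2s$. Finally,
$$\mathcal E_F(\hat\beta)\ge R_F(\hat\beta)-R_F(0)\ge w\Lambda\sum_y\hat g_y^2-\eta NL,$$
and the last term is negligible for small $\eta$. $\Box$

### 5.2 Construction of the Designs

Random signs suffice when we use a single group, or a single variable from each group.

**Lemma 3.** Let $1\le s\le N$ and $T\ge32\cdot4^sN^3$. There is $\Phi\in\{\pm1\}^{N\times T}$ such that the norms
$$\nu_q(g)=\min\{T^{-1/q}\|b\|_{\ell_q}:\Phi b/T=g\},\qquad1\le q\le\infty,$$
satisfy $\nu_q(g)\le4\|g\|_{\ell_1}$ for all $g$, and $\nu_q(1_A)\le4\cdot2^{s/q'}$ for all $|A|\le s$.

**Proof:** Take independent uniform signs. For $1\le|A|\le s$, put
$$b_t^A=2^{|A|}\,1\{\Phi_{yt}=1\text{ for all }y\in A\}.$$
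Then $\mathbb E\,b_t^A\Phi_{yt}=1_A(y)$. By Hoeffding's inequality, all entries of all the vectors $\Phi b^A/T-1_A$ are at most $1/(2N)$ in absolute value, except with probability at most $2N2^Ne^{-4N}<1$. Fix such a $\Phi$.

The square matrix with columns $\Phi b^{\{y\}}/T$ is within $1/2$ of the identity in the $\ell_1$ operator norm, so its inverse has norm at most $2$. Since $\|b^{\{y\}}\|_{\ell_\infty}\le2$, the first bound follows.

The entries of $b^A$ lie in $[0,2^s]$. Their average equals $(\Phi b^A/T)_y\le3/2$ for $y\in A$. Thus $T^{-1/q}\|b^A\|_{\ell_q}\le2\cdot2^{s/q'}$. By the first bound, correcting the error costs at most $2$. $\Box$

Across groups, Lemma 3 needs $p\ge N^3$. The next construction reaches $s\asymp\log p$ with far fewer groups, provided the groups are large. It uses the restriction of polynomials to random lines, a standard device from low-degree testing (Rubinfeld and Sudan, 1996).

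**Lemma 4.** There is an absolute constant $C_1$ such that $(s,N)$ is attainable, for every $q$, whenever $N\ge\max\{s,16\}$,
$$d\ge200N^3\qquad\text{and}\qquad\log p\ge C_1\big(s+(\log\log N)^2\big).$$

**Proof:** Put $v=\lceil\log_2\log_2N\rceil$ and $K=\lceil2\log_2N\rceil$. Let $\mathbb F$ be a field whose size $Q$ is a power of two between $2vs(s+K)$ and $4vs(s+K)$, and put $\epsilon=v/Q$.

There are $Q^{2^v}\ge N$ multilinear polynomials in $v$ variables over $\mathbb F$. Identify the $N$ indices with distinct such polynomials. Let $z(x,y)$ be the fraction of points of $\mathbb F^v$ at which $x$ and $y$ agree. By the Schwartz–Zippel lemma, $z(x,y)\le\epsilon\le1/2$ for $x\ne y$. Hence, for $|A|\le s$, the vector
$$g_A=\sum_{x\in A}z(x,\cdot)^{K+1}=\sum_{x\in A}z(x,\cdot)-\sum_{x\in A}\big(z-z^{K+1}\big)(x,\cdot)\tag{9}$$
satisfies $\|g_A-1_A\|_{\ell_1}\le1$.

We first represent $g_A$ with random columns. Each group $j$ is given a random vector $\phi_j\in[-1,1]^N$. A representation has the form $\sum_j\mathbb E\,b_j\phi_j$ with random scalars $b_j$, and its cost is $\sum_j\sup|b_j|$.

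*The first sum in (9).* Apply Lemma 3 with the rows indexed by $\mathbb F$ and $T=32\cdot4^sQ^3$, and call the matrix $\Theta$. For each $u\in\mathbb F^v$ and $t\le T$, create a group with the deterministic vector $\phi_{u,t}(y)=\Theta_{y(u),t}$.

Fix $u$, and let $c_u$ be the number of pairs in $A$ that agree at $u$. The function $a\mapsto\#\{x\in A:x(u)=a\}$ on $\mathbb F$ is the indicator of at most $s$ elements plus a remainder of $\ell_1$ norm at most $c_u$. Its $\nu_1$ norm is thus at most $4+4c_u$. Evaluate this function at $a=y(u)$ and average over $u$. This represents $\sum_{x\in A}z(x,\cdot)$ at cost at most $4+2\epsilon s^2$.

*The second sum in (9).* Choose a point $u\in\mathbb F^v$ and a map $\vartheta:\mathbb F\to\{\pm1\}$ uniformly and independently. The sign vector $\chi(y)=\vartheta(y(u))$ has $\mathbb E\chi(x)\chi(y)=z(x,y)$. Let $\psi$ be the entrywise product of $k$ independent copies of $\chi$, with $k$ uniform on $\{0,\dots,K-1\}$. Then
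$$\mathbb E\psi(x)\psi(y)=\frac1K\sum_{k=0}^{K-1}z(x,y)^k.\tag{10}$$

Consider all $Q^{2v}$ maps $\lambda(t)=u_0+tu_1$ from $\mathbb F$ to $\mathbb F^v$. For a univariate polynomial $f$ of degree at most $v$, let $z_\lambda(f,y)$ be the fraction of $t$ with $f(t)=y(\lambda(t))$. This fraction is either $1$ or at most $\epsilon$. We may therefore create one group for each pair $(\lambda,f)$, with
$$\phi_{\lambda,f}(y)=\epsilon^{-1}z_\lambda(f,y)\big(1-z_\lambda(f,y)\big)\psi(y)\in[-1,1].$$
For uniform $\lambda$ and $t\ne t'$, the points $\lambda(t)$ and $\lambda(t')$ are independent and uniform. Consequently,
$$Q^{-2v}\sum_\lambda z_\lambda(x\circ\lambda,y)\big(1-z_\lambda(x\circ\lambda,y)\big)=\Big(1-\frac1Q\Big)z(x,y)\big(1-z(x,y)\big).\tag{11}$$
Given $x$, assign the coefficient $\epsilon KQ^{-2v}(1-1/Q)^{-1}\psi(x)$ to each group $(\lambda,x\circ\lambda)$. By (10) and (11), this represents $(z-z^{K+1})(x,\cdot)$ at cost at most $2\epsilon K$. The total cost of $g_A$ is thus at most $4+2\epsilon s(s+K)\le5$.

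*Passing to $d$ columns.* Draw $d$ independent copies of $\psi$. Use copy $i$ to form column $i$ of every group, and give that column the coefficient $b_j/d$. The resulting $\beta$ has $\|\beta\|\le5$ for every $q$. Each entry of $\Phi\beta$ is an average of $d$ independent terms bounded by $5$. By Hoeffding's inequality, all entries of $\Phi\beta-g_A$ are at most $1/N$ in absolute value, for all $A$, except with probability at most $2N2^Ne^{-d/(50N^2)}<1$. For such a draw, $\|\Phi\beta-1_A\|_{\ell_1}\le2$. One more group, given by Lemma 3 with $s=1$ and $T=d$, removes this error at cost at most $8$.

We have used $32\cdot4^sQ^{v+3}+Q^{3v+1}+1$ groups. Since $\log Q\le C(v+\log s)$ and $v\log s\le v^2+s$, this number is at most $\exp(C(s+v^2))$. Any remaining groups are set to zero. $\Box$

**Proof of Theorem 3:** By Lemma 2, we need an attainable pair with $s\le H$, $N/s\le e^{\Lambda/2}$ and $s\log(2N/s)\ge c\Gamma\Omega$. Fix a small absolute constant $c_1>0$. For a number $1\le G\le H$, consider
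$$s=\max\{1,\lfloor c_1G\rfloor\},\qquad N=s\lfloor e^{c_1\Omega}\rfloor.$$
This pair meets the first two requirements, and $s\log(2N/s)\ge cG\Omega$. If $m$ is bounded, the trivially attainable pair $(1,1)$ suffices, so assume that $m$ is large. Since $G,\Omega\le\log(em)$, for small $c_1$ we have
$$200\cdot4^sN^3\le\sqrt m\le\max\{p,d\}.$$

If $p\ge d$, take $G=H$ and apply Lemma 3 with $T=p$. Repeat column $t$ throughout group $t$, and give each copy the coefficient $b_t/(pd)$. The cost is $\nu_1(1_A)\le4$.

If $p<d$, take $G=h$ and apply Lemma 3 inside one group, with $T=d$ and coefficients $b/d$. Since $s\le q'$, the cost is $\nu_q(1_A)\le8$. This proves the theorem when $\Gamma=h$, and also when $p$ is bounded.

It remains to treat large $p<d$ with $\log p\ge C_0(\log\Omega)^2$. Take $G=\log p$. Then $\log\log N\le\log(\Omega+\log\log p)$, so Lemma 4 applies if $c_1$ is small and $C_0$ is large. The better of the choices $G=h$ and $G=\log p$ has $G\ge H/2$. $\Box$

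## 6 Discussions

The results settle how far the persistency theorem of Liu and Zhang can be improved.

**Corollary 1.** Let $d\le n$ and $\log p\asymp n^\xi$ with $0<\xi<1$. For every $q$, least squares is persistent if and only if
$$L_n=o\big(n^{(1-\xi)/2}/\log n\big).$$
Some estimator is persistent if and only if $L_n=o\big(n^{(1-\xi)/2}/\sqrt{\log n}\big)$.

**Proof:** Apply (R1) and (R2) with $H\asymp n^\xi$ and $\Lambda=\Omega\asymp\log n$. $\Box$

For $\xi<1/2$, their radius can thus be enlarged by a power of $n$. For $\xi\ge1/2$, the choice $m=\lfloor e^{\sqrt n}\rfloor$, $L_n=n^{1/4}/\sqrt{\log n}$ meets their hypotheses, yet no estimator of $\beta$ is persistent. The gap in their proof is a union bound that is established for a fixed deviation and then used for a deviation of order $\sqrt{\log n/n}$.

They also propose applying the theory to the simultaneous Lasso. In that problem $q$ has a polynomial effect. Consider $d$ responses $Y^{(k)}$ and a common covariate vector $X\in\mathbb R^p$, all with the tails of Assumption 1. Average the risk over the responses, and impose the constraint
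$$\sum_{j=1}^pd^{-1/q}\big\|(\beta_j^{(1)},\dots,\beta_j^{(d)})\big\|_{\ell_q}\le L.$$

**Corollary 2.** If $p\ge n$ and $\log p=o(n)$, simultaneous least squares is persistent if and only if
$$L^2\,d^{(2/q-1)_+}\log p\,\log^2(n/\log p)=o(n).$$

**Proof:** Minkowski's inequality gives $d^{-1}\sum_k\|\beta^{(k)}\|_{\ell_1}^2\le L^2d^{(2/q-1)_+}$. Apply (6), (7) and (8) with $p$ singleton groups. Inequality (6) and the variable $D$ depend only on the common design, and the optimal residuals satisfy $d^{-1}\sum_kP\zeta_k^2\le4$. Hence $d^{-1}\sum_k\Xi_k^2=O_P(H\Lambda/n)$. Repeating the last step of Theorem 2 for the averaged risk, with the Cauchy–Schwarz inequality over $k$, proves sufficiency.

For necessity, use Theorem 3 with singleton groups. If $q\ge2$, let all responses equal $Y$. By convexity, the average of the $\hat\beta^{(k)}$ is a least squares solution in the $\ell_1$ ball of radius $L$, and its risk is at most their average risk. If $q<2$, let $Y^{(1)}=Y$ and let the other responses vanish. Then $\hat\beta^{(1)}$ is a least squares solution in the $\ell_1$ ball of radius $Ld^{1/q}$, and its excess risk enters with weight $1/d$. $\Box$

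One range remains open. When $\Omega<p<\exp(C_0(\log\Omega)^2)$, Theorems 2 and 3 determine the least squares radius only up to a factor $O(\log\Omega)=O(\log\log n)$. We do not know where in this range the change from (R3) to (R2) takes place.

## References

Bartlett, P. L., Mendelson, S. and Neeman, J. (2012). $\ell_1$-regularized linear regression: persistence and oracle inequalities. *Probab. Theory Related Fields* **154**.

Błasiok, J., Lopatto, P., Luh, K., Marcinek, J. and Rao, S. (2019). An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. *FOCS*.

Burstein, W., Iosevich, A. and Krause, B. (2026a). Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.

Burstein, W., Iosevich, A. and Krause, B. (2026b). A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems. arXiv:2610.39025.

Dümbgen, L., van de Geer, S., Veraar, M. and Wellner, J. (2010). Nemirovski's inequalities revisited. *Amer. Math. Monthly* **117**.

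Foygel, R. and Srebro, N. (2011). Fast-rate and optimistic-rate error bounds for $\ell_1$-regularized regression. arXiv:1108.0373.

Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli* **10**.

Liu, H. and Zhang, J. (2008). On the $\ell_1$-$\ell_q$ regularized regression. arXiv:0802.1517.

Rubinfeld, R. and Sudan, M. (1996). Robust characterizations of polynomials with applications to program testing. *SIAM J. Comput.* **25**.

Shalev-Shwartz, S. (2012). Online learning and online convex optimization. *Found. Trends Mach. Learn.* **4**.

Shamir, O. (2015). The sample complexity of learning linear predictors with the squared loss. *J. Mach. Learn. Res.* **16**.

Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. *NIPS*.

Vaškevičius, T. and Zhivotovskiy, N. (2023). Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli* **29**. arXiv:2009.09304.
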